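# Infinitely Many Phase Transitions in Signal Reconstruction from Locally Shuffled Samples in Gaussian Noise, with Application to 2D Unknown View Tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quasi-bandlimited signal can be recovered from $N$ samples at unknown random locations when their order is approximately known. Shah, Shah, Gurumoorthy and Rajwade showed that displacing each sample by at most $\delta N$ positions adds at most $\delta^2$ to the mean squared error, up to logarithms. We determine how far this can be improved, for uniform locations and a permutation independent of the noise. Suppose that the noise is Gaussian with known level $\sigma\le1$, that $\delta\le N^{-\beta}$ for a fixed $\beta>0$, and that at most $\sqrt N$ samples are displaced further. Up to logarithms, the minimax error is then
$$\frac1N+\sigma^2\max_{m\ge1}\ \delta^{2m-2}N^{-1/m}.$$
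For fixed $\sigma>0$ and $\delta=N^{-\beta}$, its exponent changes slope at every $\beta=1/(2m(m+1))$. If only the mean and the fixed positive variance of the noise are known, the answer is instead $N^{-1}+\delta^4$, again up to logarithms. Under the same assumptions, the Gaussian rate is also optimal up to logarithms for recovering a fixed disc of frequencies in 2D unknown view tomography.

## 1. Introduction

Classical sampling theorems assume that the position of every sample is known. In mobile sensing and in unknown view tomography (UVT), one may know only the distribution of the positions and something about their order. Kumar [2] showed that the exact order suffices to reconstruct a bandlimited signal with mean squared error $O(1/N)$. Shah et al. [1] extended this to quasi-bandlimited (QBL) signals and imperfect orderings. If all but $N_{\bar\delta}$ samples lie within $\bar\delta$ places of their true rank, their bound is, up to logarithms,
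$$\frac{1+\sigma^2}{N}+\frac{N_{\bar\delta}}N+\Big(\frac{\bar\delta}N\Big)^2. \tag{1}$$

The last term is what one would pay if all samples were moved the same way. A permutation cannot do that: as many samples cross any position from the left as from the right. This paper has three aims: (*i*) to find the true cost of local ordering errors in Gaussian noise; (*ii*) to find it under the weaker noise assumptions of [1]; and (*iii*) to transfer the first result to 2D UVT. Throughout, the ordering errors are independent of the noise, and the lower bounds are for uniformly distributed locations.

As an example, take $\bar\delta=N^{11/12}$ and $N_{\bar\delta}=0$, so that (1) gives $N^{-1/6}$. Up to logarithms, the optimal error is $N^{-1/3}$ for general noise of fixed variance, $N^{-2/3}$ for Gaussian noise of fixed known variance, and $N^{-1}$ without noise.

## 2. Related Work and Preliminaries

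### 2.1 Samples at Unknown Locations and Unknown View Tomography

The closest work is [1], whose signal class and ordering model we adopt. The error bounds in [1, 2] are upper bounds for a linear estimator. Elhami et al. [3] study the ambiguity between changing a signal and warping its sample locations, and our lower bounds use that ambiguity. For UVT, Basu and Bresler [4] study uniqueness, and Coifman et al. [5] order the projections with a graph Laplacian.

### 2.2 Shuffled Data and Errors in Variables

Regression under an unrestricted permutation has been studied for linear models [6] and for monotone functions [7, 8]. In the monotone case, the function is recovered by deconvolving the distribution of its values. We use a local form of this idea, for signals that need not be monotone.

It is known that a small centred error in a covariate causes a bias of second order [9]. Wang [10] uses two conditional moments to fit parametric models with such errors. Evdokimov and Zeleneev [11] reduce the bias to third or fourth order using an instrumental variable. Here there is no instrument, and the displacements need not follow any distribution.

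Moment matching with Hermite polynomials is a standard route to lower bounds for Gaussian mixtures [7, 12], and Lemma 7 is a conditional version of it. To our knowledge, neither the rates below nor a lower bound for the ordering model of [1] appears in this literature.

### 2.3 Overview of Approach in this Paper

Write $\delta=\bar\delta/N$, and consider a stretch on which the signal has slope about $a$. We apply a spline of degree $m$ to the sample *values*, but choose its polynomial piece from the reported *rank*. A shuffle then matters only near the knots, where adjacent pieces agree to high order. Polynomial statistics can also be corrected for Gaussian noise. Apart from logarithms and the usual $N^{-1/2}$, the resulting error is
$$N^{-1/2}\sigma(\sigma/a)^{m-1}+a\delta^{m+1}.$$
The best $m$ for the worst $a$ gives our rate.

For the lower bound, we warp a weak cosine by an amount of order $\delta^m$. We then construct local shuffles that hide the warp from all local moments of order below $m$.

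## 3. Signal Reconstruction in 1D from Locally Shuffled Samples

### 3.1 Signals and Sample Locations

Fix $k_1\in\mathbb N$ and $\gamma,d>0$. The QBL class $\mathcal Q$ consists of the real signals $g(t)=\sum_k a_ke^{2\pi\mathrm ikt}$ with $|g|\le1$ and $|a_k|\le de^{-\gamma|k|}$ for $|k|\ge k_1$.

The unobserved locations $t_1<\dots<t_N$ are the order statistics of $N$ independent draws from a known distribution $F$ on $[0,1]$. Its density satisfies $\zeta\le f\le1/\zeta$. We put $x_i=F^{-1}(i/N)$.

### 3.2 Models for Ordering Errors and Noise

Following [1], a bijection $h$ of $[N]$ is $\mathrm{good}(\bar\delta,N_{\bar\delta})$ if $|h(i)-i|>\bar\delta$ for at most $N_{\bar\delta}$ indices $i$. These two parameters are known, while $h$ is not.

**(G)** *Given $Y_i=g(t_{h(i)})+\sigma Z_i$ for $i\in[N]$, reconstruct $g$. Here $\sigma\in[0,1]$ is known, and the $Z_i$ are independent standard Gaussians, independent of the locations and of $h$.*

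**(V)** *Solve the same problem when, given the locations, the noise values are independent and the value at location $t$ has an unknown law $\mu_t$ with mean $0$ and variance $\sigma^2$.*

Problem (V) has the noise assumptions of (P3) in [1]. Gaussian noise is used in the tomographic problem and the experiments of that paper. We write
$$L=\log N,\qquad \delta=\frac{\bar\delta}N,\qquad \omega=\frac{N_{\bar\delta}}N,\qquad R_N=\frac1N+\sigma^2\max_{m\ge1}\delta^{2m-2}N^{-1/m},$$
where $m$ is an integer and $\delta^0=1$. All results hold for $N\ge N_0$. The constants $c,C,N_0>0$ depend only on $\zeta$, the signal class and the parameters declared fixed. In particular, they do not depend on $\sigma$, $\bar\delta$ or $N_{\bar\delta}$.

### 3.3 Reconstruction in Gaussian Noise

All proofs are in the supplemental material.

**Theorem 1.** *Fix $\beta\in(0,1]$ and put $M=\lceil1/\beta\rceil$. Consider (G) with $\bar\delta\le N^{1-\beta}$ and $N_{\bar\delta}\le\sqrt N$.*

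*(a) There is an estimator such that, for every $g\in\mathcal Q$ and every good $h$,*
$$\mathbb E\|\hat g-g\|_\infty^2\le CL^{12M}R_N .$$

*(b) If $F$ is uniform, then for every estimator there are $g\in\mathcal Q$ and a deterministic $h\sim\mathrm{good}(\bar\delta,0)$ with*
$$\mathbb E\|\hat g-g\|_2^2\ge cR_N .$$

**Remarks.**

(*i*) **Phase transitions.** For uniform $F$, fixed $\sigma>0$ and $\bar\delta=\lfloor N^{1-\beta}\rfloor$, the minimax error is $N^{-\kappa(\beta)}$ up to logarithms, where
$$\kappa(\beta)=\min_{m\ge1}\Big\{\frac1m+2\beta(m-1)\Big\}.$$
The $m$th term is the minimum for $\frac1{2m(m+1)}\le\beta\le\frac1{2m(m-1)}$. Thus the exponent is $1$ exactly when $\beta\ge1/4$, and $\kappa(\beta)\sim\sqrt{8\beta}$ as $\beta\to0$.

(*ii*) **Noiseless samples.** For $\sigma=0$, the exponent is $1$ for every $\beta>0$.

(*iii*) **Hard signals.** The signals used in (b) are bandlimited, with bandwidth bounded in terms of $\beta$.

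(*iv*) **Scope of (a).** The permutation may depend on the signal and the locations, though not on the noise. The $\sqrt N$ gross errors have no effect on the rate, whereas they contribute $N^{-1/2}$ to (1). The estimator uses an exhaustive search, and we make no claim about computational efficiency.

### 3.4 Comparison with Noise of Unknown Law

**Theorem 2.** *Consider (V) with uniform $F$, $\sigma\in(0,1]$ and any $0\le\bar\delta,N_{\bar\delta}\le N$. With the supremum taken over $g\in\mathcal Q$, good $h$ and noise laws $(\mu_t)$,*
$$c\Big(\frac1N+\sigma^2\delta^4+\sigma^2\omega^2\Big)\le\inf_{\hat g}\sup\mathbb E\|\hat g-g\|_2^2\le C\Big(\frac LN+L^3\delta^4+L\omega^2\Big).$$
*The upper bound holds for the estimator of [1].*

For fixed $\sigma>0$, both ordering terms in (1) can therefore be squared, and no further power can be gained in (V). The table lists the exponents of $1/N$ for uniform $F$, $\delta=N^{-\beta}$ and $N_{\bar\delta}=0$.

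| | General $\beta$ | $\beta=1/4$ | $1/12$ | $1/24$ | $1/40$ |
|---|---|---|---|---|---|
| Upper bound of [1] | $\min(1,2\beta)$ | $1/2$ | $1/6$ | $1/12$ | $1/20$ |
| Optimal for (V), fixed $\sigma>0$ | $\min(1,4\beta)$ | $1$ | $1/3$ | $1/6$ | $1/10$ |
| Optimal for (G), fixed $\sigma>0$ | $\kappa(\beta)$ | $1$ | $2/3$ | $1/2$ | $2/5$ |
| Optimal for $\sigma=0$ | $1$ | $1$ | $1$ | $1$ | $1$ |

## 4. Tomographic Image Reconstruction from Misordered Projections

Let $\mathcal H_\alpha$ be the class of real images $G$ supported in the unit disc with $|G|\le1$ and $\int(1+|\xi|^2)^\alpha|\mathcal FG(\xi)|^2d\xi\le1$. Write $\mathcal RG(\rho,\theta)$ for the Radon transform.

**(T)** *Given $Y_i=\mathcal RG(\cdot,2\pi t_{h(i)})+\sigma W_i$ for $i\in[N]$, reconstruct $G$. Here $\sigma\in[0,1]$ is known, and the $W_i$ are independent standard Gaussian white noises on $[-1,1]$, independent of the angles and of $h$.*

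**Theorem 3.** *Fix $\alpha,\nu_0>0$, let $F$ be uniform, and let $\beta,M,\bar\delta,N_{\bar\delta}$ be as in Theorem 1. In (T), with suprema over $G\in\mathcal H_\alpha$ and good $h$,*
$$cR_N\le\inf_{\hat G}\sup\mathbb E\int_{|\xi|\le\nu_0}|\mathcal F\hat G-\mathcal FG|^2d\xi\le CL^{12M}R_N, \tag{2}$$
$$cR_N\le\inf_{\hat G}\sup\mathbb E\|\hat G-G\|_2^2\le CL^{12M}R_N^{\alpha/(\alpha+3M+1)}. \tag{3}$$
*The lower bounds remain true if the loss is minimized over rotations and reflections.*

The theorem has two implications. (*i*) The error on a fixed Fourier disc, which is the subject of Corollary 1 of [1], has the same phase transitions as the 1D error. (*ii*) The error for the whole image decays as a power of $N$. By comparison, Theorem 2 of [1] requires $\nu_0=O(\log N)$ and gives at best $(\log N)^{-2\alpha}$. The exponents in (3) do not match for finite $\alpha$, but their ratio tends to one as $\alpha\to\infty$.

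## 5. Conclusion and Directions for Future Work

The cost of a local ordering error depends strongly on what is known about the noise. With a known Gaussian law, the optimal exponent involves moments of ever higher order as the shuffles grow.

We have not determined the logarithmic factors, the Gaussian rate for $N_{\bar\delta}\gg\sqrt N$, or the exact exponent in (3). An efficient algorithm for Theorem 1(a) is also open. Finally, an ordering computed from the same noisy projections, as in [5], depends on the noise and is not covered by our upper bounds.

---

# Supplemental Material

We use the following standard facts.

- **Bernstein's inequality.** A trigonometric polynomial $p$ of period $1$ and degree at most $K$ has $\|p'\|_\infty\le2\pi K\|p\|_\infty$.
- **The DKW inequality [13].** The empirical distribution function satisfies $\Pr(\|F_N-F\|_\infty>s)\le2e^{-2Ns^2}$.
- **Total variation (TV) bounds [14].** Gaussian vectors with covariance $\sigma^2I$ and means $u,u'$ are at distance at most $\|u-u'\|_2/(2\sigma)$. Also $\mathrm{TV}(P^{\otimes N},Q^{\otimes N})\le\sqrt{N\chi^2(P\|Q)}$.
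- **Le Cam's bound [14].** If two parameters are at (pseudo)distance $s$ and their data laws have $\mathrm{TV}\le1/2$, every estimator has mean squared error at least $s^2/16$ at one of them.

## A. Proof of Theorem 1(a)

Put
$$\eta=N^{-1/2}+\omega,\qquad \Lambda=\sup_{m\ge1}\delta^{m-1}\eta^{1/m}.$$
Let $\mathcal T_K$ be the set of real trigonometric polynomials of degree at most $K$ bounded by $2$. Let $\mathcal B_K$ be the set of signals bounded by $1$ that lie within $N^{-1/2}$ of $\mathcal T_K$ in the supremum norm.

**Proposition 1.** *In (G), suppose $\delta\le N^{-\beta}$. For every $K\ge1$ and every $N_{\bar\delta}$, some estimator satisfies*
$$\mathbb E\|\hat g-g\|_\infty^2\le C(KL)^{6M}(\eta^2+\sigma^2\Lambda^2)$$
*for all $g\in\mathcal B_K$ and all good $h$. Here $C$ and $N_0$ depend only on $\beta$ and $\zeta$.*

Summing the Fourier tail gives $\mathcal Q\subset\mathcal B_K$ for $K=\lceil L/\gamma\rceil$ and large $N$. Also $\eta\le2N^{-1/2}$ when $N_{\bar\delta}\le\sqrt N$. So the proposition implies Theorem 1(a).

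**The estimator.** Let $\Gamma_u(y)=\Pr(u+\sigma Z\le y)$ and $\tau=(2+4\pi/\zeta)KL/\sqrt N$. A vector $u\in\mathbb R^N$ *fits* the data if
$$\max_{n\le N}\ \sup_y\Big|\sum_{i\le n}\big(\mathbf 1\{Y_i\le y\}-\Gamma_{u_i}(y)\big)\Big|\le L\sqrt N .$$
A polynomial $p\in\mathcal T_K$ is *feasible* if there are a good $h$ and a fitting $u$ with $\max_i|u_i-p(x_{h(i)})|\le\tau$. Fix a finite $N^{-1/2}$-net of $\mathcal T_K$. Let $\hat g$ be its first feasible element, or $0$ if there is none.

**Lemma 1.** *Let $p^*$ be a net element with $\|p^*-g\|_\infty\le2N^{-1/2}$. Then $p^*$ is feasible with probability at least $1-1/N$.*

*Proof.* Use the true $h$ and $u_i=g(t_{h(i)})$. By DKW, $\max_i|t_i-x_i|\le L/(\zeta\sqrt N)$ except with probability $2e^{-2L^2}$. Bernstein's inequality then gives $|u_i-p^*(x_{h(i)})|\le\tau$.

If $\sigma=0$, then $u=Y$ fits. Otherwise, condition on the locations and on $h$. For each $n$, the function $\sum_{i\le n}\Gamma_{u_i}(y)$ increases continuously and takes integer values at fewer than $N$ points. At each such point, Hoeffding's inequality bounds the deviation by $L\sqrt N-1$, except with probability $2e^{-L^2}$. Monotonicity extends the bound to all $y$ at an extra cost of $1$. A union bound over at most $N^2$ points finishes the proof. ∎

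**Lemma 2.** *Let $u,u'$ both fit the data, let $J$ be an interval of indices, and let $W=[y_0-w,y_0+w]$ with $w>0$. Suppose $u_i,u_i'\in W$ for all but $2N_{\bar\delta}$ indices in $J$. Let $P$ be a polynomial of degree at most $m$ with $|P|\le1$ on $W$, and let $\bar P(y)$ be its value at the point of $W$ nearest to $y$. Then*
$$\Big|\frac1N\sum_{i\in J}\big(\bar P(u_i)-\bar P(u_i')\big)\Big|\le C_mL^{m+1}\eta\,(1+\sigma/w)^m .$$

*Proof.* Rescale so that $W=[-1,1]$ and the noise level is $s=\sigma/w$. The coefficients of $P$ are then at most $C_m$.

Put $q(y)=\mathbb EP(y+\mathrm isZ)$. This is a real polynomial with $|q(y)|\le C_m(1+s+|y|)^m$. It satisfies $\mathbb Eq(y+sZ)=P(y)$, because $\mathbb E(Z+\mathrm iZ')^k=0$ for $k\ge1$ and independent standard Gaussians $Z,Z'$.

Let $\varphi$ equal $q$ on $[-1-sL,1+sL]$, extended continuously by constants. It has at most $m$ monotone pieces, so its supremum norm and total variation are at most $B=C_mL^m(1+s)^m$. Put $\varphi_s(y)=\mathbb E\varphi(y+sZ)$.

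Since both vectors fit, $\|\sum_{J}(\Gamma_{u_i}-\Gamma_{u_i'})\|_\infty\le4L\sqrt N$. Integration by parts gives
$$\Big|\frac1N\sum_J\big(\varphi_s(u_i)-\varphi_s(u_i')\big)\Big|\le\frac{4BL}{\sqrt N}.$$
For $y\in W$,
$$|\varphi_s(y)-P(y)|\le C_m(1+s)^m\,\mathbb E\big[(1+|Z|)^m\mathbf 1\{|Z|>L\}\big]\le B/N .$$
For every $y$, $|\varphi_s(y)-\bar P(y)|\le B+1$. Using this last bound on the exceptional indices proves the claim. ∎

**Lemma 3.** *Let $p_1,p_2\in\mathcal T_K$ and $D=\|p_1-p_2\|_\infty>0$. There are a number $a\in[0,4\pi K]$ and a closed interval $I\subset[0,1]$ of length $\ell=c_0K^{-3}$, with $c_0$ absolute, on which*
$$|p_1-p_2|\ge D/2\qquad\text{and}\qquad a\le|p_1'|\le2a .$$

*Proof.* By Bernstein's inequality, the first bound holds on an interval $I_0\subset[0,1]$ of length $1/(4\pi K)$. If $p_1$ is constant, take $a=0$.

Otherwise $|p_1'(t)|$ is a constant times a product of at most $2K$ factors $|e^{2\pi\mathrm it}-z_l|$ with $z_l\ne0$. Cut $I_0$ into $2K+1$ equal parts. One part has none of the points $\arg(z_l)/2\pi$ modulo $1$ in its interior. On its middle third every factor is at least $cK^{-2}$, so $|(\log|p_1'|)'|\le CK^3$. Hence $|p_1'|$ varies by a factor of at most $2$ on a subinterval of length $c_0K^{-3}$. ∎

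**Lemma 4.** *If $p_1,p_2$ are feasible, then $D=\|p_1-p_2\|_\infty\le C(KL)^{3M}(\eta+\sigma\Lambda)$.*

*Proof.* We may assume $D\ge\tau$. Take $I,\ell,a$ from Lemma 3, and let $I'$ be the middle third of $I$. We will choose a large constant $C_1$ and then a small constant $c_1$.

We may also assume
$$\delta+L^2\eta\le c_1\ell. \tag{4}$$
Otherwise either $\eta\ge c(KL)^{-3}$ or $N^{-\beta}\ge cK^{-3}$. In both cases $(KL)^{3M}\eta\ge c$, and the claim follows from $D\le4$. Condition (4) also makes $N\ell$ large.

Let $(h_j,u^j)$ witness the feasibility of $p_j$. Call $i$ *regular* if $|h_j(i)-i|\le\bar\delta$ for both $j$. At most $2N_{\bar\delta}$ indices are irregular. For regular $i$,
$$|x_{h_j(i)}-x_i|\le\delta/\zeta\le\ell/3 .$$
A subinterval of $[0,1]$ of length $l$ contains between $\zeta lN-1$ and $lN/\zeta+1$ of the points $x_i$.

**Case 1: $a\ell\le C_1D$.** Let $J=\{i:x_i\in I'\}$. Let $y_0$ be the value of $p_1$ at the centre of $I$, and put $w=(C_1+2)D$ and $P(y)=(y-y_0)/w$. For regular $i\in J$ we have $|u_i^j-y_0|\le a\ell+D+\tau\le w$, so Lemma 2 applies with $m=1$.

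The sets $h_j(J)$ and $J$ differ in at most $4\bar\delta+2N_{\bar\delta}$ elements. Therefore
$$\frac1N\sum_J\bar P(u_i^j)=\frac1N\sum_JP(p_j(x_i))+O\Big(\delta+\omega+\frac{\ell\tau}D\Big).$$
The main terms for $j=1,2$ differ by at least $c\ell$, since $p_1-p_2$ has constant sign on $I$. Thus
$$c\ell\le C\big(\delta+\ell\tau/D+L^2\eta(1+\sigma/D)\big).$$
By (4), $D\le C(\tau+L^2\eta\sigma/\ell)$, which suffices.

**Case 2: $a\ell>C_1D$.** Fix $m\in[M]$. The conclusion of Lemma 2 is unchanged when both vectors are negated, so we may assume that $p_1$ increases on $I$. Put
$$w=\frac{a\ell}{3m},\qquad V(y)=\frac{y-p_1(\min I')}{w},\qquad v_j=V\circ p_j,\qquad \Delta=\frac Dw\le\frac{3M}{C_1}\le\frac18 .$$
On $I$ we have $3m/\ell\le v_1'\le6m/\ell$ and $\Delta/2\le|v_1-v_2|\le\Delta$. So there are points $s_0<\dots<s_m$ in $I'$ with $v_1(s_k)=k$.

Let $b_k=(-1)^k\binom mk/m!$. The distribution function of a sum of $m$ independent $\mathrm{Uniform}(0,1)$ variables is
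$$\Psi(v)=\sum_{k=0}^mb_k(v-k)_+^m .$$
In particular, $\sum_kb_k(v-k)^m\equiv1$. With $[v]$ denoting $v$ clipped to $[-8m,8m]$, define
$$\Phi(x,v)=\sum_{k=0}^mb_k\mathbf 1\{x>s_k\}([v]-k)^m .$$
This function is bounded and Lipschitz in $v$, with constants depending only on $m$. It equals $0$ for $x\le s_0$ and $1$ for $x>s_m$. We compare
$$A_j=\frac1N\sum_{i=1}^N\Phi\big(x_i,V(u_i^j)\big)\qquad\text{and}\qquad B_j=\frac1N\sum_{i=1}^N\Phi\big(x_i,v_j(x_i)\big).$$

*Error from noise.* For regular $i$ with $x_i\in I'$, we have $|V(u_i^j)|\le6m+2\le8m$. Apply Lemma 2 on each index interval $\{i:s_{k-1}<x_i\le s_k\}$, with a window of half-width $8mw$. This gives
$$|A_1-A_2|\le CL^{m+1}\eta(1+\sigma/w)^m. \tag{5}$$

*Error from misordering.* Replacing $V(u_i^j)$ by $v_j(x_{h_j(i)})$ changes $A_j$ by at most $C\ell\tau/w$. Since $h_j$ is a bijection,
$$B_j=\frac1N\sum_i\Phi\big(x_{h_j(i)},v_j(x_{h_j(i)})\big).$$
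The two sums now differ only in the first argument of $\Phi$. The $k$th term of $\Phi$ changes only when $s_k$ separates $x_i$ from $x_{h_j(i)}$. For each $k$, this happens for at most $2\bar\delta$ regular indices. For those indices $|x_{h_j(i)}-s_k|\le\delta/\zeta$, so $|v_j(x_{h_j(i)})-k|\le C\delta/\ell+\Delta$. Hence
$$|A_j-B_j|\le C\big(\ell\tau/w+\omega+\delta(\delta/\ell+\Delta)^m\big). \tag{6}$$

*Separation.* Only points $x_i\in(s_0,s_m]$ contribute to $B_1-B_2$. On that interval, $\Phi(x,v_1(x))=\Psi(v_1(x))$, while
$$\Phi(x,v_2(x))-\Psi(v_2(x))=\sum_kb_k(v_2(x)-k)^m\big(\mathbf 1\{v_1(x)>k\}-\mathbf 1\{v_2(x)>k\}\big).$$
A term is nonzero only if $k$ lies between $v_1(x)$ and $v_2(x)$. It then has size at most $\Delta$, and $|x-s_k|\le\ell\Delta$. So these terms contribute at most $C\Delta(\ell\Delta+1/N)$ to $B_2$.

The differences $\Psi(v_1(x_i))-\Psi(v_2(x_i))$ have a common sign, because $\Psi$ is nondecreasing. On $[0,1]$ we have $\Psi(v)=v^m/m!$. So these differences have size at least $c\Delta$ whenever $v_1(x_i)\in[3/8,5/8]$, which holds for at least $c\ell N$ indices. Taking $C_1$ large and using that $N\ell$ is large, we obtain
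$$|B_1-B_2|\ge c\ell\Delta. \tag{7}$$

Combine (5)–(7), absorb the term $\delta\Delta^m\le c_1\ell\Delta$, and multiply by $w/\ell$. For every $m\in[M]$ this yields
$$D\le C(KL)^{3M}\big(\eta+\eta\sigma(\sigma/a)^{m-1}+a\delta^{m+1}\big). \tag{8}$$

*Choice of $m$.* In deriving (8), the term $a\delta^{m+1}$ carries only the factor $C\ell^{-m}$. Let $m$ be the least element of $[M]$ with $a\delta^{m+1}\le\sigma\Lambda+\eta$. Such an $m$ exists: by (4), $a\delta\le4\pi Kc_1\ell\le1$, and $\delta^M\le1/N$.

If $m=1$, the middle term of (8) is at most $\eta$. If $m\ge2$, minimality gives $a\delta^m>\sigma\Lambda\ge\sigma\delta^{m-1}\eta^{1/m}$, so $\sigma/a\le\delta\eta^{-1/m}$. The middle term is then at most $\sigma\delta^{m-1}\eta^{1/m}\le\sigma\Lambda$. ∎

On the event of Lemma 1, apply Lemma 4 to $\hat g$ and $p^*$. Off that event, $\|\hat g-g\|_\infty\le3$. This proves Proposition 1. ∎

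## B. Proof of Theorem 1(b)

Let $F$ be uniform. Each pair of hypotheses below has $g_0(t)=a\cos4\pi t$. The other signal is a trigonometric polynomial in $4\pi t$ of bounded degree and of size at most $2a$. Both lie in $\mathcal Q$ once $a$ is below a small constant. We separate them by the modulus of a Fourier coefficient, which is invariant under shifts and reflections.

We may draw $h$ at random, independently of the locations and the noise, since the worst deterministic $h$ is at least as bad as the average.

### B.1 The Term $1/N$

Take $a$ to be a small constant and $g_1(t)=a(\cos4\pi t+\lambda\sin^24\pi t)$, with $\lambda=c/\sqrt N$. The map $z\mapsto z+\lambda(1-z^2)$ is an increasing bijection of $[-1,1]$. Hence $g_1=g_0\circ\psi$ for an increasing bijection $\psi$ of $[0,1]$ that fixes the multiples of $1/4$. With $z=\cos4\pi t$,
$$\psi'(t)=\frac{1-2\lambda z}{\sqrt{(1-\lambda(1+z))(1+\lambda(1-z))}}=1+O(\lambda).$$
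For $h=\mathrm{id}$, data from $g_1$ are thus data from $g_0$ with location density $1+O(\lambda)$. The TV distance is at most $C\lambda\sqrt N\le1/2$. The coefficient of $e^{8\pi\mathrm it}$ has modulus $a\lambda/4$ in $g_1$ and vanishes in $g_0$. Le Cam's bound gives $c/N$ for every $\sigma\ge0$.

### B.2 The Remaining Terms

Let $m$ attain the maximum in $R_N$. By B.1 we may assume $\sigma>0$ and $m\ge2$. Comparing the $m$th term with the first and with the $(m-1)$th gives
$$m\le1+\frac1{2\beta},\qquad \delta\ge N^{-1/(2m(m-1))}\ge N^{-1/(2m)}\ge N^{-1/4}. \tag{9}$$

The first lemma converts independent location errors into an exact permutation.

**Lemma 5.** *Let $\delta\ge N^{-1/4}$ and $\sigma>0$. Let $(X_i,T_i)$, $i\in[N]$, be i.i.d., with $X_i$ continuously distributed, $T_i$ uniform on $[0,1]$, and $|X_i-T_i|\le\delta/16$. Let $Y'$ list the values $g(T_i)+\sigma Z_i$ in increasing order of $X_i$. There is a random $h\sim\mathrm{good}(\bar\delta,0)$, independent of the locations and the noise, for which the data $Y$ of (G) satisfy*
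$$\mathrm{TV}(Y,Y')\le\|g'\|_\infty/\sigma+2e^{-\sqrt N/8}.$$

*Proof.* Let $h'(i)$ be the $T$-rank of the pair whose $X$-rank is $i$. Two pairs ordered differently by $X$ and by $T$ have $T$-values within $\delta/8$. So $|h'(i)-i|$ is at most the largest number of $T$-values in an interval of length $\delta/4$. By DKW with $s=\delta/4$, this number is at most $\bar\delta$ except with probability $2e^{-N\delta^2/8}$. Put $h=h'$ on that event and $h=\mathrm{id}$ otherwise.

Draw the true locations $t_i$ independently of all the pairs. Given these variables and $h=h'$, the vectors $Y$ and $Y'$ are Gaussian with means $g(t_{h(i)})$ and $g(T_{(h(i))})$. Since $\mathrm{Var}(t_i)\le1/(4(N+2))$,
$$\mathbb E\sum_i(t_i-T_{(i)})^2=2\sum_i\mathrm{Var}(t_i)\le\tfrac12. \tag{10}$$
The Gaussian TV bound completes the proof. ∎

Put $r=\delta/32$, and define the density $f_0(x,s)=\frac1{2r}\mathbf 1\{|x-s|\le r\}$ on $\mathbb R\times[0,1]$.

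**Lemma 6.** *For $\lambda=c_mr^m$, with $0<c_m\le1/(2m)$ small enough, there is a density $f_1=f_0+\Xi$ such that:*

1. *$|\Xi|\le f_0/2$;*
2. *$\int_0^1\Xi(x,s)P(\cos4\pi s)\,ds=0$ for every $x$ and every polynomial $P$ of degree less than $m$;*
3. *$\int f_1(x,s)\,dx=1+\lambda m\cos4\pi ms$.*

*Proof.* Write $\theta=4\pi s$ and $\partial=\partial/\partial\theta$. Let $\chi$ be a smooth probability density supported in $(-1,1)$, and let $\chi_r=\chi(\cdot/r)/r$. Define
$$U_0=\sin^{2m-1}\theta\ \chi_r(x-s),\qquad U_{n+1}=\frac{\partial U_n}{\sin\theta},\qquad \Xi=\frac{\lambda m}{(2m-1)!!}\,\partial U_{m-1}.$$
By induction, for $n\le m-1$,
$$U_n=\sin^{2m-1-2n}\theta\sum_{l\le n}Q_{n,l}(\theta)\,\chi_r^{(l)}(x-s),$$
where the $Q_{n,l}$ are trigonometric polynomials independent of $r$. So $\Xi$ is supported in $|x-s|\le r$ and bounded by $C_m\lambda r^{-m-1}$. This gives (1) in the list above.

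Each such $U_n$ vanishes at $s=0$ and $s=1$. For $1\le n\le m-1$, integration by parts gives
$$\int_0^1P(\cos\theta)\,\partial U_n\,ds=\int_0^1P'(\cos\theta)\,\partial U_{n-1}\,ds .$$
After $m-1$ steps we reach a constant multiple of $\int_0^1\partial U_0\,ds=0$. This is the second property.

Integration in $x$ commutes with $\partial$, and $\int\chi_r=1$. Jacobi's classical identity, which is the Rodrigues formula for Chebyshev polynomials of the second kind, states that
$$\Big(\frac1{\sin\theta}\,\partial\Big)^{m-1}\sin^{2m-1}\theta=\frac{(2m-1)!!}{m}\sin m\theta .$$
Hence $\int\Xi\,dx=\lambda m\cos m\theta$, which is the third property. ∎

**Lemma 7.** *Let $P_j$ be the law of $(X,\ a\cos4\pi S+\sigma Z)$ when $(X,S)$ has density $f_j$. If $\varrho=8\pi ar/\sigma\le1$, then $\chi^2(P_1\|P_0)\le\varrho^{2m}$.*

*Proof.* Fix $x$ with $f_X(x)=\int f_0(x,s)\,ds>0$. Let $\bar y$ be the conditional mean of $a\cos4\pi S$ given $X=x$ under $f_0$. Put $v(s)=(a\cos4\pi s-\bar y)/\sigma$, so that $|v|\le\varrho$ on the support.

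Let $\phi$ be the standard Gaussian density. In the variable $z=(y-\bar y)/\sigma$, the density of $P_j$ is
$$q_j(x,z)=\phi(z)\int f_j(x,s)\,e^{zv-v^2/2}\,ds .$$
Jensen's inequality gives $q_0\ge\phi(z)f_X(x)e^{-\varrho^2/2}$.

Expand $e^{zv-v^2/2}=\sum_kH_k(z)v^k/k!$, where the Hermite polynomials $H_k$ are orthogonal under $\phi$ with squared norms $k!$. By Lemma 6, $\int\Xi v^k\,ds$ vanishes for $k<m$ and has size at most $f_X(x)\varrho^k/2$ otherwise. Integrating $(q_1-q_0)^2/q_0$ gives
$$\chi^2(P_1\|P_0)\le e^{1/2}\sum_{k\ge m}\frac{\varrho^{2k}}{4\,k!}\le\varrho^{2m}.\qquad∎$$

**The two signals.** Choose $a=c_2\sigma N^{-1/(2m)}/\delta$ with $c_2$ small. Then $a\le c_2\sigma$ by (9). Lemma 7 gives $\mathrm{TV}(P_0^{\otimes N},P_1^{\otimes N})\le c_2$.

Let $\vartheta$ be the inverse of $\theta\mapsto\theta+\lambda\sin m\theta$, and put $g_1(t)=a\cos\vartheta(4\pi t)$. Set $T=S$ under $f_0$, and $T=S+\frac\lambda{4\pi}\sin4\pi mS$ under $f_1$. By Lemma 6, $T$ is uniform in both cases. Moreover,
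$$|X-T|\le2r=\delta/16,\qquad g_j(T)=a\cos4\pi S,\qquad \|g_j'\|_\infty\le8\pi a .$$
Sorting by $X$ cannot increase TV distance. Applying Lemma 5 to each hypothesis therefore gives data laws for $g_0$ and $g_1$ at distance at most $Cc_2+o(1)$.

**Truncation.** By a change of variable, the $n$th Fourier coefficient of $\cos\vartheta$ is
$$\hat c_n=\frac1{2\pi}\int_0^{2\pi}\cos z\,(1+\lambda m\cos mz)\,e^{-\mathrm in(z+\lambda\sin mz)}\,dz .$$
Move the contour to $\operatorname{Im}z=-y\operatorname{sgn}n$, where $y=\beta L\ge2$. Since $\lambda e^{my}\le1$, we get $|\hat c_n|\le(m+1)e^{y-|n|y/2}$.

Truncating at degree $b=m+1+M$ thus changes $g_1$ by at most $CaN^{-\beta(b-1)/2}\le CaN^{-1/2}$. This changes the data law by at most $Ca/\sigma\le Cc_2$. For small $c_2$, the total TV distance is at most $1/2$.

**Separation.** We have $\cos\vartheta(\theta)=\cos\theta+\lambda\sin\theta\sin m\theta+O(\lambda^2)$, so $|\hat c_{m+1}|=\lambda/4+O(\lambda^2)$. The corresponding coefficient of $g_0$ is zero. Le Cam's bound gives an error of at least
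$$c\,a^2\lambda^2\ge c\,\sigma^2\delta^{2m-2}N^{-1/m}.$$
By (9), $m$ is bounded in terms of $\beta$, so the constants are uniform. Together with B.1, this proves Theorem 1(b). ∎

## C. Proof of Theorem 2

### C.1 Upper Bound

Put $e_k(x)=e^{-2\pi\mathrm ikx}$. The estimator of [1] has coefficients $\bar a_k=\frac1N\sum_iY_ie_k(i/N)$ for $|k|\le k_0=\lceil L/\gamma\rceil$.

On $\mathcal Q$ we have $\|g'\|_\infty\le C$. So dropping the noise and replacing $t_{h(i)}$ by $h(i)/N$ changes $\bar a_k$ by $O(1/N)$ in mean square.

Let $A(x)=\int_0^xg\,e_k'$. Integration by parts shows that $\|A\|_\infty\le C$. Hence
$$\big|g(y)\big(e_k(x)-e_k(y)\big)-\big(A(x)-A(y)\big)\big|\le C\min\{1,\ |k|(x-y)^2\}.$$
Put $x=i/N$ and $y=h(i)/N$, and sum over $i$. The terms involving $A$ cancel because $h$ is a bijection. Therefore
$$\Big|\frac1N\sum_ig\Big(\frac{h(i)}N\Big)e_k\Big(\frac iN\Big)-\frac1N\sum_ig\Big(\frac iN\Big)e_k\Big(\frac iN\Big)\Big|\le C(|k|\delta^2+\omega).$$
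The second sum is a Riemann sum within $C(1+|k|)/N$ of $a_k$. Sum the squared errors over $|k|\le k_0$ and add the Fourier tail, which is $O(N^{-2})$. This gives the upper bound.

### C.2 Lower Bound

The term $1/N$ follows from B.1.

For the other terms, we may use centred noise of variance *at most* $\sigma^2$. Indeed, a variance deficit $v(t)$ can be filled by adding $\pm N\sqrt{v(t)}$, each with probability $1/(2N^2)$. This changes the data law by at most $1/N$.

Let $g_0=a\cos4\pi t$ with $a=c_2\sigma$. Given a pair $(X,T)$ of uniform variables, put $g_1(t)=\mathbb E[g_0(T)\mid X=t]$. Take $N$ independent pairs, and let $Y'$ list the values $g_0(T_i)+\sigma Z_i/2$ in increasing order of $X_i$. Then $Y'$ is exactly a correctly ordered sample of $g_1$, with centred noise of variance at most $a^2+\sigma^2/4\le\sigma^2$. For two choices of $(X,T)$, we show that $Y'$ is also close to a misordered sample of $g_0$.

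*Local errors.* We may assume $\delta\ge N^{-1/4}$, since otherwise $\delta^4\le1/N$. Let $T$ be $X+U$ reflected into $[0,1]$, where $U$ is independent and uniform on $[-r,r]$ with $r=\delta/32$. Then $T$ is uniform. Since $g_0$ is even about $0$ and $1$,
$$g_1=\frac{\sin4\pi r}{4\pi r}\,g_0,\qquad \|g_1-g_0\|_2\ge c\sigma\delta^2 .$$
Lemma 5, at noise level $\sigma/2$, bounds the TV distance by $Cc_2+o(1)$.

*Gross errors.* Let $T=X$, except that with probability $\omega/20$ it is redrawn uniformly. Then $g_1=(1-\omega/20)g_0$, so $\|g_1-g_0\|_2\ge c\sigma\omega$.

Take the sorted $X_i$ as the locations $t_i$. Let $O$ be the set of ranks at which a redraw occurred, with redrawn values $(U_i)_{i\in O}$. Let $h$ fix all other ranks and permute $O$ into the relative order of the $U_i$. Then $h$ is independent of the locations. By Markov's inequality it is good with probability at least $0.95$, and otherwise we replace it by the identity.

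Given $|O|$, the points $(t_i)_{i\in O}$ and the sorted $U_i$ are independent ordered uniform samples. So (10), with $|O|$ in place of $N$, bounds the expected sum of their squared differences by $1/2$. The TV distance is therefore at most $0.05+Cc_2$.

Le Cam's bound applies in both cases once $c_2$ is small. Taking the largest of the three lower bounds proves the theorem. ∎

## D. Proofs of Results for 2D Image Reconstruction

### D.1 Upper Bounds in Theorem 3

Fix $\nu\le\nu_0$. Consider the real and imaginary parts of the ring
$$t\mapsto\pi^{-1}\mathcal FG(\nu\cos2\pi t,\nu\sin2\pi t).$$
Both are bounded by $1$, since $\|G\|_1\le\pi$. As functions of $\theta=2\pi t$, both are entire and bounded by $e^{2\pi\nu\sinh1}\le e^{8\nu}$ on $|\operatorname{Im}\theta|\le1$. Their Fourier coefficients are therefore at most $e^{8\nu-|k|}$, and they lie in $\mathcal B_K$ for $K=\lceil8\nu_0+L\rceil$.

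Test each $Y_i$ against $\pi^{-1}\cos2\pi\nu\rho$ and $-\pi^{-1}\sin2\pi\nu\rho$. By the Fourier slice theorem, this gives an instance of (G) for each of the two signals, with a known noise level of at most $\sigma$. This reduction to rings is taken from [1].

Apply Proposition 1 on each ring, and set the estimate to zero outside the disc. The expected error on the disc is at most $C\nu_0^2(KL)^{6M}R_N$, with $C$ independent of $\nu_0$. This proves the upper bound in (2).

The energy outside the disc is at most $\nu_0^{-2\alpha}$. For $\nu_0\ge1$, the total error is thus at most
$$CL^{12M}\nu_0^{6M+2}R_N+\nu_0^{-2\alpha}.$$
Choosing $\nu_0=R_N^{-1/(2\alpha+6M+2)}$ proves the upper bound in (3).

### D.2 Lower Bounds in Theorem 3

Each signal $g$ used in Section B is a real trigonometric polynomial in $4\pi t$ whose degree is at most some $b$ depending only on $\beta$. Hence $g(t)=H_g(\cos2\pi t,\sin2\pi t)$ for a real homogeneous polynomial $H_g$ of degree $2b$, which is linear in $g$.

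Fix a nonzero smooth radial function $\Omega$ supported in the unit disc, and put $G_g=H_g(\partial_x,\partial_y)\Omega$. Then
$$\mathcal RG_g(\rho,2\pi t)=g(t)\,q(\rho),\qquad q=\partial_\rho^{2b}\mathcal R\Omega\ne0 .$$
Scale $\Omega$ so that $\|q\|_2=1$. After decreasing the amplitude constants in Section B, we have $G_g\in\mathcal H_\alpha$.

The numbers $\langle Y_i,q\rangle$ are exactly the data of (G) for $g$, and the rest of each projection is independent noise. So the TV bounds of Section B carry over.

Finally, $\mathcal FG_g(\nu\cos2\pi t,\nu\sin2\pi t)=g(t)\,\mathcal Fq(\nu)$, where $\mathcal Fq$ is entire and not identically zero. Both losses between $G_{g_0}$ and $G_{g_1}$ are therefore fixed positive multiples of $\|g_0-g_1\|_2^2$. Rotating or reflecting $G_g$ shifts or reflects $g$, so the separations of Section B persist. Le Cam's bound completes the proof. ∎
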